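# Optimal Service Mode Assignment with a Fast Cloud: A Proof of the Urgency-Monotonicity Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the offloading model of Jeff and Modiano, arrivals are Poisson, service times are exponential, and each job either goes straight to a cloud server or is first preprocessed locally. They showed that the delay-optimal policy follows a monotone switching curve, provided that an *urgency-monotonicity* conjecture holds. We prove the conjecture. Assume that a full cloud service is on average no longer than the local stage, which includes their regime. Then, for every arrival rate and every positive discount rate, every optimal stationary policy is cloud-first and switch-type. We also give an explicit backlog above which the local server is never left idle while a job awaits assignment. When the arrival rate is below the total capacity, a policy with the same structure minimizes long-run average delay.

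## I. Introduction

### A. Motivation

A device that shares work with a cloud server must decide when its own processor is worth using. Preprocessing shortens a job's stay in the cloud, which helps the jobs behind it. However, the job may still be on the slow device when the cloud runs out of work. One therefore expects preprocessing to pay off exactly when the backlog is large.

If this is right, a controller only needs to store a switching curve. Proving it is difficult because preprocessed jobs return to the cloud and take priority there. Each use of the local server thus changes the queue it was meant to relieve.

### B. Contributions

We work in the model of Jeff and Modiano [1]. The cloud has $K$ times the local capacity, and preprocessing performs a fraction $f$ of a job. For $f>1/K$, the main theorem of [1] states that the discounted-optimal policy is cloud-first, and that it is switch-type *if* the urgency-monotonicity conjecture holds. For $f\ge 1/K$ we obtain the following.

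- The conjecture is true, and every discounted-optimal stationary policy is switch-type. No stability condition is needed.
- The local server is deliberately left idle in only finitely many states, and we bound their backlog explicitly.
- At every arrival rate below the total capacity, a policy with this structure minimizes average delay.

The assumption $f\ge1/K$ enters the discounted analysis only through the cloud-first property. For $f<1/K$, our switching theorem is conditional on that property.

### C. Related work

The closest work is [1]. Without the conjecture, it gives a threshold along one line of the state space and an upward-closed region in which preprocessing is optimal. It leaves open whether preprocessing can also be optimal below that region. A later paper by the same authors [2] treats static randomized assignment.

As $f\to1$, the model becomes the slow-server problem. Threshold optimality for that problem was proved by Lin and Kumar [3], with other proofs by Walrand [4] and Koole [5]. Wang et al. [6] recently extended it to one fast server and two identical slow servers. In these systems a job leaves after a single service. Switching curves for two interacting stations go back to [7], [8].

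We follow [5], [6], [8] in propagating inequalities through a dynamic programming operator, and [6] in adding actions that turn out to be unnecessary. In place of their convexity inequalities, we bound *ratios* of value differences by a busy-period transform. This amounts to dividing by a harmonic function, a classical device in optimal stopping [9].

**Paper Structure.** Section II describes the model. Section III states the main theorem and derives it from four supporting theorems. Section IV lists open questions. The appendices contain the remaining proofs.

## II. System Model

### A. Operational Regime

Jobs join a *base queue* according to a Poisson process of rate $\lambda>0$. A controller assigns each job irrevocably to one of two modes.

- **SM1:** the job is served by the cloud at rate $a=K\mu_0$.
- **SM2:** the job is served locally at rate $\ell=\mu_0/f$, and then by the cloud at rate $b=a/(1-f)$.

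Here $\mu_0,K>0$ and $0<f<1$, and service times are independent and exponential. The rates $a,b,\ell$ are called $\mu_{c1},\mu_{c2},\mu_{l2}$ in [1]. The cloud gives preemptive priority to SM2 jobs. The condition $f\ge1/K$ is equivalent to $\ell\le a$.

### B. State and admissible controls

The state is $s=(n_0,i_2,i_1,n_2)\in\mathbb N_0\times\{0,1\}^2\times\mathbb N_0$. Its entries count the base jobs, the local job, the SM1 job, and the SM2 jobs at the cloud. Their sum is $|s|$.

The action `idle` is always admissible. When $n_0\ge1$, `SM1` is admissible if $i_1=0$, and `SM2` is admissible if $i_2=0$. These assignments take no time and lead to
$$U_1s=s+(-1,0,1,0),\qquad U_2s=s+(-1,1,0,0).$$
As in [1], two simultaneous assignments are recorded with `SM1` first. An arrival leads to the state $As$, and a local completion to $D_Ls$.

We treat the local server separately and call $x=(n,j,k)=(n_0,i_1,n_2)$ a *configuration*. Put $|x|=n+j+k$, $e=(1,0,0)$ and $d=(0,0,1)$. The cloud is busy on $\mathcal B=\{x:j+k\ge1\}$. Its service rate, and the configuration after a departure, are
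$$(\mu(x),x^-)=\begin{cases}(b,\;x-d),&k\ge1,\\ (a,\;(n,0,0)),&k=0,\ j=1,\\ (0,\;x),&k=j=0.\end{cases}$$
Arrivals and cloud departures have the generator
$$\mathcal LF(x)=\lambda[F(x+e)-F(x)]+\mu(x)[F(x^-)-F(x)].$$

### C. Dynamic Programming Formulation

For a discount rate $\beta>0$, let
$$J(s)=\inf_\pi\mathbb E^\pi_s\int_0^\infty \exp(-\beta t)\,|s(t)|\,dt.$$
Then $0\le J(s)\le |s|/\beta+\lambda/\beta^2$. Write
$$V(x)=J(n,0,j,k),\quad W(x)=J(n,1,j,k),\quad \gamma=\beta+\ell,\quad \Lambda=\gamma+\lambda+b.$$

We use the standard theory of discounted problems with bounded rates and linearly growing costs [10, Secs. 6.10 and 11.5]. The value function is the unique function of at most linear growth such that
$$(\beta-\mathcal L)V(x)\le|x|,\qquad(\gamma-\mathcal L)W(x)\le|x|+1+\ell V(x+d),\tag{1}$$
$$J(s)\le J(U_is)\quad\text{for each admissible assignment},\tag{2}$$
with at least one equality at every state.

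Call `idle` *optimal* at a state if the corresponding inequality in (1) is tight. Call an assignment *optimal* if its inequality in (2) is tight. A stationary policy attains $J$ everywhere exactly when it uses only optimal actions, and we then call it *delay-optimal*. Randomization, history dependence and decisions between transitions do not lower $J$.

### D. Special Policies

Let $\mathcal S_1=\{s:n_0\ge1,\ i_1=n_2=0\}$. The following notions are from [1].

**Definition 1.** A stationary policy $\pi$ is

- *cloud-first* if $\pi(s)=\mathtt{SM1}$ for all $s\in\mathcal S_1$;
- *switch-type* if $\pi(s)=\mathtt{SM2}$ implies $\pi(s+(x_0,0,0,x_2))=\mathtt{SM2}$ for all $x_0,x_2\in\mathbb N_0$;
- *urgency-monotone* if $\pi(As)=\mathtt{idle}$ implies $\pi(s)=\mathtt{idle}$.

The conjecture of [1] is that delay-optimal policies are urgency-monotone when $f>1/K$.

## III. Analysis

### A. Comparison Framework

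Let $z\in(0,1)$ and $\theta$ be defined by
$$\lambda z+\frac az=\gamma+\lambda+a,\qquad \frac b\theta=\Lambda-\lambda z=\frac az+b-a.\tag{3}$$
Thus $z$ is the Laplace transform at $\gamma$ of an M/M/1 busy period with rates $\lambda$ and $a$. The other root of the first equation is $a/(\lambda z)$, and it exceeds one. Hence
$$\lambda z<a,\qquad z\le\theta<1,\qquad \theta/b\le z/a.\tag{4}$$

For a function on configurations, put
$$\Delta F(x)=F(x+e)-zF(x).$$
For a sequence $(F_n)_{n\ge0}$, put $F_{-1}=0$ and
$$(\mathcal MF)_n=(\gamma+\lambda+a)F_n-\lambda F_{n+1}-aF_{n-1}.$$

All functions below grow at most linearly, so the following maximum principle applies to them and to their negatives.

**Lemma 1.**

(a) *Let $F$ be a real function on a set whose elements $u$ have sizes $|u|\ge0$, with $F(u)\le C(1+|u|)$. Fix $\rho<1$. Suppose that each positive value $F(u)$ is bounded above by a finite nonnegative combination of values $F(u')$ with $|u'|\le|u|+1$, of total weight at most $\rho$. Then $F\le0$.*

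(b) *If a sequence of at most linear growth has $(\mathcal MF)_n\ge0$ for all $n\ge1$, then $F_{n+1}\ge zF_n$ for all $n\ge0$.*

*Proof.* (a) If $F(u)>0$, some $u'$ with $|u'|\le|u|+1$ has $F(u')\ge F(u)/\rho$. Iterating contradicts linear growth.

(b) By (3), $(\mathcal MF)_n=(a/z)(F_n-zF_{n-1})-\lambda(F_{n+1}-zF_n)$. Apply (a) to $zF_n-F_{n+1}$ with $\rho=\lambda z/a$. ∎

**Lemma 2.** *If $s'\le s$ componentwise and $s'\ne s$, then $J(s')<J(s)$.*

The proof is in Appendix A.

### B. Main Result

Define
$$N^*=1+\frac{bz}{\ell f\theta^2(1-z)}.$$

**Theorem 1.** *Let $1/K\le f<1$. For all $\lambda>0$ and $\beta>0$, every delay-optimal policy*

1. *is cloud-first and uses `SM1` only in $\mathcal S_1$;*
2. *is switch-type and urgency-monotone;*
3. *uses `SM2` at every $s\notin\mathcal S_1$ with $n_0\ge1$, $i_2=0$ and $|s|>N^*$.*

*If also $\lambda<(K+1)\mu_0$, some stationary policy with these properties minimizes the long-run average number of jobs. In that statement $N^*$ is evaluated at $\beta=0$.*

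*Proof.* We combine Theorems 2–5 below. Theorem 2 gives the cloud-first property. From that property, Theorem 3 derives ratio inequalities for $V$. Theorem 4 uses them to prove the rest of item 1, the switch-type property, and item 3. Theorem 5 treats the average cost.

It remains to check urgency-monotonicity. Let $\pi(As)=\mathtt{idle}$. Then $As\notin\mathcal S_1$, so $s\notin\mathcal S_1$ and $\pi(s)\neq\mathtt{SM1}$. Also $\pi(s)\ne\mathtt{SM2}$, because $\pi$ is switch-type. ∎

To see why ratios appear, consider $V(x+e)-V(x+d)$, the benefit of preprocessing one job instantly. A convexity argument would try to show that this benefit grows with the backlog. It need not. With no arrivals and no discounting,
$$V(1,0,k)-V(0,0,k+1)=\min\Big\{\frac1a-\frac1b,\ \frac1\ell\Big(\frac b{b+\ell}\Big)^k\Big\},$$
which tends to zero.

We show instead that an extra base job multiplies the benefit by a factor of *at least* $z$. It multiplies the loss from starting the local server too early by a factor of *at most* $z$. The same constant appears in both bounds, which prevents the decision from switching back.

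### C. Cloud-First Behavior

For $f>1/K$ the cloud-first property is due to [1]. We give a self-contained proof that also covers $f=1/K$ and does not use stability. Its case distinction after a local completion follows [1].

**Theorem 2 (Cloud-First Behavior).** *Let $\ell\le a$. Then*
$$\mathtt{SM1}\text{ is an optimal action at every state of }\mathcal S_1,\tag{CF}$$
*and every delay-optimal policy is cloud-first.*

For $n\ge0$, define
$$c_n=V(n,1,0)-V(n+1,0,0),\qquad \tilde c_n=W(n,1,0)-W(n+1,0,0),$$
$$c'_n=V(n,1,1)-V(n+1,0,1),\qquad u_n=W(n,1,0)-W(n,0,0),$$
and $\xi_n=c'_n-u_n$. The first three quantities are nonnegative by (2), and $u_n>0$ by Lemma 2.

**Lemma 3.** *Let $\ell\le a$.*

(a) *If `idle` is optimal at $(n+1,1,0,0)$, then $(\gamma+\lambda)\tilde c_n\le\lambda\tilde c_{n+1}+\ell\xi_n$.*

(b) *If `idle` is optimal at $(n+1,0,0,0)$, then $(\beta+\lambda)c_n<\lambda c_{n+1}$.*

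(c) *If `SM2` is optimal at $(n+1,0,0,0)$, then $c_n\le\tilde c_{n-1}$ when $n\ge1$, and $(\beta+\lambda)c_0<\lambda\tilde c_0$ when $n=0$.*

(d) *If $\xi_n\ge0$, then $\Lambda\xi_n<\lambda\xi_{n+1}+bc_n$.*

The proof is in Appendix A.

*Proof of Theorem 2.* Apply Lemma 1(a) jointly to the sequences $\tilde c,c,\xi$. A positive $\tilde c_n$ is covered by Lemma 3(a), and a positive $\xi_n$ by (d). A positive $c_n$ is covered by (b) or (c). In the case $c_n\le\tilde c_{n-1}$, we also apply (a) to $\tilde c_{n-1}>0$. Hence $c=\tilde c=0$ and $\xi\le0$, which proves (CF).

Now (d) gives $\xi<0$. Then (a) and (b) exclude `idle` throughout $\mathcal S_1$, and (c) excludes `SM2` at $(1,0,0,0)$. At any other state of $\mathcal S_1$, the action `SM2` leads to a state of $\mathcal S_1$ where `SM1` must follow at once. By convention, `SM1` is then recorded first. ∎

### D. Ratio Inequalities

Call a function $F$ *consistent* if $F(n+1,0,0)=F(n,1,0)$ for all $n\ge0$. Condition (CF) says that $V$ and $W$ are consistent.

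Call the configurations in $\mathcal B\cup\{0\}$ *resting*. Put $o_0=0$, and $o_n=(n-1,1,0)$ for $n\ge1$. A consistent function takes the same value at $(n,0,0)$ as at the resting configuration $o_n$.

For a pair $g=(x,y)$ of configurations, write $F[g]=F(x)-F(y)$. A shift such as $g+e$ acts on both members. Let $\mathcal P$ consist of the following pairs, for $n,k\ge0$:
$$\begin{aligned}
&\text{(P1)}\quad((n+1,j,k),\,(n,j,k+1)),\qquad j+k\ge1,\\
&\text{(P2)}\quad((n,1,k),\,(n,0,k+1)),\\
&\text{(P3)}\quad((n+1,1,k),\,(n,1,k)),\\
&\text{(P4)}\quad((n,1,k),\,(n,0,k)).
\end{aligned}$$
The first two types preprocess a job and the last two remove one. Let $\mathcal O$ consist of the pairs
$$\text{(O1)}\ \ ((n,1,k+1),\,(n,1,k)),\qquad \text{(O2)}\ \ ((n,1,k),\,(n+1,0,k)).$$

**Definition 2.** The cone $\mathcal K$ consists of the consistent functions $F$ of at most linear growth such that
$$F[g]\ge0\quad(g\in\mathcal P\cup\mathcal O),$$
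$$F[g+e]\ge zF[g],\qquad F[g+d]\ge zF[g]\quad(g\in\mathcal P).$$

We propagate these inequalities through an auxiliary problem, in which an empty cloud automatically takes a waiting job. The problem ends at the first ring of a Poisson clock of rate $\ell$. That ring completes the local job, if there is one, and a consistent terminal cost $G$ of at most linear growth is then charged.

Besides `SM2`, the auxiliary controller has two extra actions when the local server is free. At $o_1$ it may move the only job to the local server, and at $o_0$ it may add a job. These actions keep the iterates in $\mathcal K$. Under (CF) they do not affect the fixed point.

Let $\hat V$ and $\hat W$ be the auxiliary values with the local server free and busy, respectively. They are the unique consistent functions of at most linear growth such that, at every resting $x$,
$$(\gamma-\mathcal L)\hat W(x)=|x|+1+\ell G(x+d),\tag{5}$$
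$$(\gamma-\mathcal L)\hat V(x)=|x|+\ell G(x)-\sigma(x).\tag{6}$$
Here the slack $\sigma\ge0$ is extended consistently, vanishes at $(0,j,k)$ for $k\ge1$, and satisfies
$$\begin{aligned}\hat V(x+e)&\le\hat W(x),&&\text{with equality if }\sigma(x+e)>0,\\ \hat V(0)&\le\hat V(e),&&\text{with equality if }\sigma(0)>0.\end{aligned}\tag{7}$$
Define $TG=\hat V$.

**Theorem 3 (Ratio Inequalities).** *Let $\ell>0$ be arbitrary and assume (CF). Then $V\in\mathcal K$, and the terminal cost $G=V$ gives $(\hat V,\hat W)=(V,W)$.*

*Proof.* We use Lemma 4 and Proposition 1 below. By Lemma 4, some action other than `SM1` is optimal at every state with a resting configuration. Hence $W$ satisfies (5) with $G=V$. Moreover, the slack $\sigma(x)=|x|-(\beta-\mathcal L)V(x)$ at a resting $x$ is positive only if `SM2` is optimal there. The inequalities in (7) follow from (2) and Lemma 2. This proves the second assertion, and in particular $TV=V$.

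The iterate $T^rG$ is the value of the auxiliary problem stopped at the $r$th ring $\tau_r$. At that time there are at most $|x|+1+N(\tau_r)$ jobs, where $N$ counts arrivals. Therefore
$$|V(x)-T^r0(x)|\le C\,\mathbb E\big[\exp(-\beta\tau_r)\,(|x|+2+N(\tau_r))\big]\longrightarrow0.$$
Since $0\in\mathcal K$, Proposition 1 gives $T^r0\in\mathcal K$. The defining inequalities pass to the limit. ∎

**Lemma 4.** *Suppose `SM1` is optimal at a state $s$ with $n_2\ge1$. Then one of the following holds.*

(i) *The action `idle` is optimal at $s$. Moreover, `SM1` is optimal at $As$, and also at $D_Ls$ if $i_2=1$.*

(ii) *The action `SM2` is optimal at $s$, and `SM1` is optimal at $U_2s$.*

**Proposition 1.** *For every $\ell>0$, the operator $T$ maps $\mathcal K$ into itself.*

The proposition rests on Lemmas 5–7, in which $G\in\mathcal K$ is fixed. Lemmas 4–7 are proved in Appendix B. Put
$$h(x)=\hat W(x)-\hat V(x+e),\qquad p(x)=G(x+e)-G(x+d),$$
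$$v_n=\hat V(o_{n+1})-\hat V(o_n).$$
The consistent function $h$ is the loss from starting the local server at $x+e$. By (7), we have $h\ge0$, $h(x)\sigma(x+e)=0$ and $v_0\ge0$. Subtracting (6) from (5) gives, for $x\in\mathcal B$,
$$(\gamma+\lambda+\mu(x))h(x)-\sigma(x+e)=\lambda h(x+e)+\mu(x)h(x^-)-\ell p(x).\tag{8}$$
At the origin it gives
$$(\gamma+\lambda)h(0)-\sigma(e)=\lambda h(e)+av_0-\ell p(0).\tag{9}$$

**Lemma 5.** *We have $\sigma(x+e)\le\ell p(x)$ at every resting $x$, and $\Delta h\le0$ everywhere. If $k\ge1$, then $\Delta\sigma(x)\ge0$ and*
$$\Lambda\Delta h(x)\le\Delta\sigma(x+e)+b\,\Delta h(x-d).\tag{10}$$

The *height* of a pair in $\mathcal P$ is the last coordinate of its second member. A pair $g$ of positive height has both members in $\mathcal B$. We give it a *successor* $g'\in\mathcal P$, whose height is one less, and a weight $\eta$.

- If $k\ge1$, then $g'=g-d$ and $\eta=1$. If this yields $((n+1,0,0),(n,0,1))$, we use instead the pair $((n,1,0),(n,0,1))$ of type (P2). Consistent functions do not distinguish the two.
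- If $g$ has type (P1) with $k=0$, then $g'=((n+1,1,0),(n,1,0))$ and $\eta=f$.
- If $g$ has type (P2) with $k=0$, then $g'=((n,1,0),(n,0,0))$ and $\eta=f$.

In each case $(g+e)'=g'+e$. Since $b-a=bf$, every consistent $F$ satisfies
$$((\gamma-\mathcal L)F)[g]=\Lambda F[g]-\lambda F[g+e]-b\eta F[g'].\tag{11}$$

**Lemma 6.** *Every $g\in\mathcal P$ satisfies*

(a) $\hat W[g+e]\ge z\hat W[g]$;

(b) $\hat W[g]\ge z\hat V[g]$;

(c) $\hat V[g+e]\ge z\hat V[g]$;

(d) $\hat V[g]\ge0$, *and* $\hat V[g]\ge\theta\eta\hat V[g']$ *if $g$ has positive height.*

**Lemma 7.** *Every $g\in\mathcal O$ satisfies $\hat V[g]\ge0$.*

*Proof of Proposition 1.* Lemmas 6 and 7 give nonnegativity and the inequality in direction $e$. Lemma 6(d), applied to $g+d$, gives $\hat V[g+d]\ge\theta\hat V[g]\ge z\hat V[g]$. ∎

### E. Switch-Type Behavior

In this subsection, an action "at a configuration" refers to the state in which the local server is free.

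**Theorem 4 (Switch-Type Structure).** *Let $\ell>0$ be arbitrary and assume (CF). Then `SM1` is not optimal at any state outside $\mathcal S_1$. Moreover, for $x\in\mathcal B$:*

(A) *If $|x|+1>N^*$, then `SM2` is the only optimal action at $x+e$.*

(B) *If `SM2` is optimal at $x+e$, then it is the only optimal action at $x+2e$ and at $x+e+d$.*

*Proof.* By Theorem 3, Lemmas 5 and 6 apply with $G=\hat V=V$. For $x\in\mathcal B$, `idle` is optimal at $x+e$ exactly when $\sigma(x+e)=0$, and `SM2` is optimal there exactly when $h(x)=0$.

*Step 1: a descent inequality.* Let $\Psi(x)=z^{n+j}\theta^k$, which is consistent. Repeated use of Lemma 6(d) and (c) gives
$$p(x)\ge f\theta^{k+1}v_{n+j}\ge f\theta v_0\Psi(x),\qquad x\in\mathcal B.$$
Here $v_0>0$ by Lemma 2. By (3),
$$\gamma+\lambda+\mu(x)-\lambda z=\mu(x)\Psi(x^-)/\Psi(x),$$
and by (4) this is at most $b/\theta$. Inserting $h(x+e)\le zh(x)$ in (8), we find that for $x\in\mathcal B$,
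$$\sigma(x+e)=0\ \Longrightarrow\ \frac{h(x)}{\Psi(x)}\le\frac{h(x^-)}{\Psi(x^-)}-\epsilon,\qquad\epsilon=\frac{\ell f\theta^2v_0}{b}>0.\tag{12}$$

*Step 2: idling requires a bounded backlog.* Suppose $x\in\mathcal B$ and $\sigma(x+e)=0$. By (12), $h(x^-)>0$, so $\sigma(x^-+e)=0$. Iterate (12) down to the origin, replacing $(n,0,0)$ by $o_n$ when necessary. This gives $|x|\epsilon\le h(0)$ and $\sigma(e)=0$.

Now (9) yields $(\gamma+\lambda-\lambda z)h(0)\le av_0$, that is, $h(0)\le zv_0/(1-z)$. Hence $|x|+1\le N^*$.

*Step 3: excluding `SM1`.* Let $Z$ be the set of states outside $\mathcal S_1$ at which `SM1` is optimal. All such states have $n_2\ge1$. If $s\in Z$, Lemma 4 puts $As$ or $AU_2s$ in $Z$. So a nonempty $Z$ contains a state with $|s|>N^*$.

Consider any such state. If $i_2=1$, then $D_Ls\in Z$. If $i_2=0$, Step 2 excludes alternative (i) of Lemma 4, so $U_2s\in Z$. Both moves preserve $|s|$, and every two moves lower $n_0$. This cannot continue forever, so $Z$ is empty. Together with Step 2, this proves (A).

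*Step 4: monotonicity.* We first show by induction on $k$ that, for every configuration $x$,
$$\sigma(x+2e)=0\ \Longrightarrow\ \Delta h(x)<0.\tag{13}$$
For $k=0$, this follows from (12) at $o_{|x|+1}$. For $k\ge1$, (12) at $x+e$ gives $h(x+e-d)>0$, so $\sigma(x+2e-d)=0$. The induction hypothesis gives $\Delta h(x-d)<0$. Since $\Delta\sigma(x+e)=-z\sigma(x+e)\le0$, inequality (10) proves (13).

Now let $x\in\mathcal B$ and $h(x)=0$. Then $\Delta h(x)=h(x+e)\ge0$, so (13) gives $\sigma(x+2e)>0$. Likewise, (12) at $x+d$ gives $\sigma(x+e+d)>0$. Thus `idle` is optimal at neither configuration. Step 3 excludes `SM1`, which proves (B). ∎

### F. Average Delay

The average cost of a policy is $\limsup_{t\to\infty}t^{-1}\mathbb E\int_0^t|s(u)|\,du$. By Little's law, this is $\lambda$ times the mean delay for a stable stationary policy.

**Theorem 5 (Average Delay).** *Let $1/K\le f<1$ and $\lambda<(K+1)\mu_0$. Some stationary policy is delay-optimal along a sequence of discount rates tending to zero. It minimizes the average cost from every initial state. It also has the three properties in Theorem 1, with $N^*$ evaluated at $\beta=0$.*

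The proof, in Appendix C, uses the vanishing-discount method [11].

## IV. Conclusion

For $f\ge1/K$, the switch-type structure proposed in [1] holds without any conjecture, and each discounted-optimal stationary policy is described by a finite table. Below the total capacity, a policy of the same form minimizes average delay.

Two questions remain open here. For $f<1/K$, we have not determined when (CF) holds, nor the structure of the optimal policy if it fails. It would also be useful to know whether the ratio inequalities extend to several local servers.

## Appendix A: Proofs Supporting Theorem 2

### Proof of Lemma 2

Drive both systems by common arrivals, a common local clock of rate $\ell$, and a common cloud clock of rate $b$. Mark each cloud ring independently with probability $a/b$. A cloud ring removes an SM2 job if one is present. Otherwise, if it is marked, it removes the SM1 job if one is present. Each of these events preserves the componentwise order.

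Control the larger system optimally. The controller of the smaller system simulates the larger one and copies each assignment whenever it has a base job. The required slot is free because of the order, and the order is again preserved. So the smaller system never holds more jobs, and it holds strictly fewer until the first event. ∎

### Proof of Lemma 3

(a) Inequality (1) is tight for both $W(n,1,0)$ and $W(n+1,0,0)$. Subtracting gives
$$(\gamma+\lambda)\tilde c_n=\lambda\tilde c_{n+1}+\ell c'_n-au_n.$$
Now use $a\ge\ell$ and $u_n>0$.

(b) Inequality (1) is tight for $V(n+1,0,0)$, so
$$(\beta+\lambda)c_n\le\lambda c_{n+1}-a[V(n,1,0)-V(n,0,0)].$$
The bracket is positive by Lemma 2.

(c) Here $V(n+1,0,0)=W(n,0,0)$. For $n\ge1$, the claim follows from $V(n,1,0)\le W(n-1,1,0)$. For $n=0$, inequality (1) is tight for $V(0,1,0)$ and $W(0)$, so
$$(\beta+\lambda)c_0=\lambda[V(1,1,0)-W(e)]-a[V(0,1,0)-V(0)]+\ell[W(0)-V(d)].$$
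The first bracket is at most $\tilde c_0$ by (2), and the second is positive. The third is strictly smaller than the second, because $W(0)=V(e)\le V(0,1,0)$ and $V(d)>V(0)$. The claim follows from $\ell\le a$.

(d) Here $c'_n\ge u_n>0$. So at the state $(n+1,0,0,1)$, no optimal sequence of immediate assignments contains `SM1`. Either `idle` is optimal, or `SM2` followed by `idle` is optimal. Accordingly, $\Lambda V(n+1,0,1)-(n+2)$ equals one of
$$\lambda V(n+2,0,1)+bV(n+1,0,0)+\ell V(n+1,0,1),$$
$$\lambda W(n+1,0,1)+bW(n,0,0)+\ell V(n,0,2).$$
By (2) and Lemma 2, both are at least $\lambda V(n+2,0,1)+bV(n+1,0,0)+\ell V(n,0,1)$.

Put $m_n=V(n,1,1)-V(n,0,1)$. Comparing with (1) for $V(n,1,1)$ gives
$$\Lambda c'_n\le\lambda c'_{n+1}+bc_n+\ell m_n.$$
Since (1) is tight for $W(n,1,0)$, we also have
$$\Lambda u_n\ge(\gamma+\lambda+a)u_n\ge1+\lambda u_{n+1}+\ell m_n.$$
Subtracting proves (d). ∎

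## Appendix B: Proofs Supporting Theorem 3

### Proof of Lemma 4

We have $J(s)=J(U_1s)$, and either `idle` or `SM2` is optimal at $U_1s$. If `SM2` is optimal there, then
$$J(s)=J(U_1U_2s)\ge J(U_2s)\ge J(s),$$
which is (ii).

Suppose `idle` is optimal at $U_1s$. Since $n_2\ge1$, the states $s$ and $U_1s$ admit the same events $E$, at the same rates $r_E$, and each event commutes with $U_1$. Hence
$$\Big(\beta+\sum_Er_E\Big)J(s)\le|s|+\sum_Er_EJ(Es)\le|s|+\sum_Er_EJ(U_1Es)=\Big(\beta+\sum_Er_E\Big)J(U_1s).$$
The two ends are equal, so all the inequalities are tight. This gives (i). ∎

### Proof of Lemma 5

Since $G\in\mathcal K$, we have $p\ge0$ at resting configurations and $\Delta p\ge0$ on $\mathcal B$. If $\sigma(x+e)>0$, then $h(x)=0$, and (8) or (9) gives $\sigma(x+e)\le\ell p(x)$.

Put $h_n=h(o_n)$. This bound and (8) give $(\mathcal Mh)_n\le0$ for $n\ge1$. Lemma 1(b), applied to $-h_n$, shows that $\Delta h\le0$ when $k=0$.

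We continue by induction on $k\ge1$. Let $H(x)$ be the right side of (8). Because $h(x)\sigma(x+e)=0$,
$$\Lambda h(x)=\max\{H(x),0\},\qquad\sigma(x+e)=\max\{-H(x),0\}.$$
Moreover,
$$\Delta H(x)\le\lambda\Delta h(x+e)+b\Delta h(x-d)\le\lambda\Delta h(x+e).$$
If $\Delta h(x)>0$, then $H(x+e)>0$, and therefore
$$\Lambda\Delta h(x)\le\Delta H(x)\le\lambda\Delta h(x+e).$$
Lemma 1(a) gives $\Delta h\le0$ at level $k$.

It follows that $\Delta H(x)\le b\Delta h(x-d)\le0$. The first of these inequalities is (10). From $\Delta H(x)\le0$ we also get $\sigma(x+2e)\ge z\sigma(x+e)$. Since $\sigma(0,j,k)=0$, this proves $\Delta\sigma\ge0$ at level $k$. ∎

### Proof of Lemma 6

We use induction on the height.

**Height zero.** Put $w_n=\hat W(o_{n+1})-\hat W(o_n)$ and $g_n=(o_{n+1},o_n)\in\mathcal P$. By consistency, it suffices to prove that for all $n\ge0$,
$$w_{n+1}\ge zw_n,\qquad w_n\ge zv_n,\qquad v_{n+1}\ge zv_n,\qquad v_n\ge0.$$
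Equations (5) and (6) give
$$(\mathcal Mw)_n=1+\ell G[g_n+d],\qquad(\mathcal Mv)_n=1+\ell G[g_n]-\sigma(o_{n+1})+\sigma(o_n).$$
The first right side is positive. Lemma 1 therefore gives $w_n\ge0$ and $w_{n+1}\ge zw_n$.

For $n\ge1$, Lemma 5 and (O1) give $\sigma(o_{n+1})\le\ell p(o_n)\le\ell G[g_n]$. So $(\mathcal Mv)_n\ge0$ for $n\ge1$, and Lemma 1(b) gives $v_{n+1}\ge zv_n$ for all $n\ge0$. Since $v_0\ge0$, all $v_n$ are nonnegative.

It remains to compare $w_n$ with $zv_n$. If $\sigma(o_n)>0$, then (7) gives $v_n\le w_{n-1}$ when $n\ge1$, and $v_0=0$ when $n=0$. In both cases $w_n\ge zv_n$. If $\sigma(o_n)=0$, then
$$(\mathcal M(w-zv))_n\ge1-z+\ell\big(G[g_n+d]-zG[g_n]\big)\ge0.$$
Lemma 1(a) gives $w\ge zv$.

**Positive height.** Let $g=(x,y)$, and put $\kappa=|x|-|y|\in\{0,1\}$. By (5), (6) and (11),
$$\Lambda\hat W[g]=\lambda\hat W[g+e]+b\eta\hat W[g']+\kappa+\ell G[g+d],\tag{14}$$
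$$\Lambda\hat V[g]=\lambda\hat V[g+e]+b\eta\hat V[g']+\kappa+\ell G[g]-\sigma(x)+\sigma(y).\tag{15}$$
We prove (a)–(d) in order, each for all pairs of the current height. In (a)–(c) we drop the contributions of $g'$, $\kappa$ and $G$. These are nonnegative by the induction hypothesis, by $z<1$, and by $G\in\mathcal K$, respectively.

(a) Subtracting $z$ times (14) at $g$ from (14) at $g+e$ gives
$$\Lambda(\Delta\hat W)[g]\ge\lambda(\Delta\hat W)[g+e].$$
Lemma 1(a) applies.

(b) Suppose $\sigma(y)>0$. Since the last coordinate of $y$ is positive, $y$ has a base job, so $g-e\in\mathcal P$. By (7), $\hat V[g]\le\hat W[g-e]$. Part (a) then gives $z\hat V[g]\le\hat W[g]$.

If $\sigma(y)=0$, subtracting $z$ times (15) from (14) gives
$$\Lambda(\hat W-z\hat V)[g]\ge\lambda(\hat W-z\hat V)[g+e].$$
Lemma 1(a) completes (b).

(c) If $\sigma(x+e)>0$, then (7) and part (b) give $\hat V[g+e]\ge\hat W[g]\ge z\hat V[g]$.

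Otherwise $\Delta\sigma(x)\le0$, while $\Delta\sigma(y)\ge0$ by Lemma 5. Subtracting $z$ times (15) at $g$ from (15) at $g+e$ then gives
$$\Lambda(\Delta\hat V)[g]\ge\lambda(\Delta\hat V)[g+e].$$
Lemma 1(a) completes (c).

(d) We first check that $\sigma(x)\le\ell G[g]$. If $x$ has no base job, then either $\sigma(x)=0$ or $g=(o_1,d)$. In the latter case, Lemma 5 gives $\sigma(x)\le\ell p(0)=\ell G[g]$.

If $x$ has a base job, Lemma 5 gives $\sigma(x)\le\ell[G(x)-G(x-e+d)]$. So it suffices to show $G(x-e+d)\ge G(y)$. For (P1) this is an equality. It follows from (O2) for (P2), from (O1) for (P3), and from both for (P4).

Now (15) and part (c) give $(\Lambda-\lambda z)\hat V[g]\ge b\eta\hat V[g']\ge0$. By (3), this is (d). ∎

### Proof of Lemma 7

We show by induction on $k$ that $\hat V[g]\ge0$ and $\hat W[g]\ge0$. For (O2) with $k=0$, both vanish by consistency. Every other $g=(x,y)\in\mathcal O$ has both members in $\mathcal B$, and
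$$((\gamma-\mathcal L)F)[g]=\Lambda F[g]-\lambda F[g+e]-R_F.$$
Here $R_F=bF[g-d]$ if $k\ge1$, and $R_F=a[F(n,1,0)-F(n,0,0)]$ for (O1) with $k=0$. For $F=\hat V$ and $F=\hat W$ we have $R_F\ge0$, by induction or because $v_n,w_n\ge0$.

Thus (5) gives $\Lambda\hat W[g]\ge\lambda\hat W[g+e]$, and Lemma 1(a) gives $\hat W[g]\ge0$.

If $\sigma(x)>0$, then $x$ has a base job, and (7) gives $\hat V[g]\ge\hat W[g-e]\ge0$. Otherwise (6) gives $\Lambda\hat V[g]\ge\lambda\hat V[g+e]$. Lemma 1(a) finishes the proof. ∎

## Appendix C: Proof of Theorem 5

Put $\lambda^*=a+\ell f=(K+1)\mu_0$. Consider the cloud-first policy that, outside $\mathcal S_1$, uses `SM2` whenever it is admissible and otherwise idles. Between events, both servers are busy if $n_0\ge1$.

Assignments do not change $Y=n_0+i_2+i_1+(1-f)n_2$. Its drift is
$$\lambda-\ell fi_2-a\mathbf 1\{i_1+n_2\ge1\}\le\lambda-\lambda^*+\lambda^*\mathbf 1\{n_0=0\}.$$
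When $n_0=0$ we have $Y\le n_2+2$. The drift of $n_2^2$ is at most $-2(b-\ell)n_2$ plus a constant, and $b>a\ge\ell$. Hence the drift of
$$Y^2+\frac{\lambda^*}{b-\ell}\,n_2^2$$
is at most $-2(\lambda^*-\lambda)(1-f)|s|+C$ for some constant $C$.

This drift is at most a negative multiple of $1+|s|$ outside a finite set, and the empty state is reachable from every state. By the Foster–Lyapunov criterion [12, Ch. 14], the expected holding cost $R(s)$ until the system empties is finite.

Write $J_\beta$ to display the discount rate. Following this policy until the system empties, and using Lemma 2, gives
$$0\le J_\beta(s)-J_\beta(0)\le R(s).$$
Inequality (1) is tight at the empty state, so $\beta J_\beta(0)=\lambda[J_\beta(A0)-J_\beta(0)]$ is also bounded.

Since $\ell>0$, the constant $N^*$ is finite and continuous at $\beta=0$. By Theorems 2 and 4, only finitely many policies are delay-optimal for some $\beta\in(0,1]$. We may therefore choose $\beta_r\downarrow0$ such that one policy $\pi$ is delay-optimal for every $\beta_r$, and
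$$\beta_rJ_{\beta_r}(0)\to\bar n,\qquad J_{\beta_r}(s)-J_{\beta_r}(0)\to\phi(s)\ge0\quad\text{for all }s.$$
The policy $\pi$ has the three stated properties.

Passing to the limit in the optimality equations shows that the assignments of $\pi$ leave $\phi$ unchanged. It also shows that $\phi$ has drift $\bar n-|s|$ wherever $\pi$ idles. Dynkin's formula, with localization and $\phi\ge0$, gives
$$\mathbb E^\pi_s\int_0^t|s(u)|\,du\le\bar nt+\phi(s).$$
So $\pi$ has average cost at most $\bar n$.

Conversely, the Abelian inequality states that the average cost of any policy is at least the upper limit, as $\beta\downarrow0$, of $\beta$ times its discounted cost. That upper limit is at least $\lim_r\beta_rJ_{\beta_r}(s)=\bar n$. Hence $\pi$ minimizes the average cost. ∎
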